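# On the Teachability of Linear Sets of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Simon and Zilles found two linear sets that cannot be taught in the recursive teaching model with any finite number of examples. This paper asks which linear sets behave in this way, and answers the question in every dimension. Among the linear subsets of $\mathbb N_0^m$ with at most $k$ periods, a set is unteachable exactly when it lies in a hyperplane and has fewer than $k$ periods. The cost of teaching any other set equals the cost of distinguishing it from the unteachable ones, up to an additive term depending only on $k$. In particular, all full-dimensional sets can be taught with a number of examples depending only on $k$. The proof rests on a uniform chain condition: one can forbid boundedly many non-members of each $k$-generated monoid so that the ascending chains which respect these prohibitions and preserve the generated group have bounded length. It also follows that the cofinite linear subsets of $\mathbb N_0$ with constant $0$ and at most $k$ periods have a teaching sequence of finite order with only finitely many stages.

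## 1 Introduction

A *linear set* consists of all vectors obtained by adding a fixed constant to nonnegative integer combinations of finitely many periods. Finite unions of linear sets describe the commutative images of context-free languages [9], and their learnability was studied by Abe [1] and Takada [11]. Gao, Simon and Zilles [6] began the study of their *teaching* complexity. They used the recursive teaching model [12], in which a family is taught in stages and a concept need only be distinguished from the concepts not yet removed.

The results of [6] mostly concern dimension one. Every linear subset of $\mathbb N_0$ with constant $0$, other than $\{0\}$, can be taught with a number of examples that is linear in its least period. For at most three periods, five examples suffice. In dimension two, the family of sets with constant $0$ and exactly two periods needs at most four examples. On the other hand, $\{0\}$ cannot be taught among the subsets of $\mathbb N_0$ with at most one period, nor $\langle(0,1)\rangle$ among the subsets of $\mathbb N_0^2$ with at most two [6, Propositions 12 and 21]. Gao, Ries, Simon and Zilles [5] later showed that $k$ positive examples suffice for $k$ periods and constant $0$ in the more permissive *preference-based* model, where a concept need not be reached after finitely many stages.

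The two unteachable examples raise a question that does not appear to have been considered: *exactly which linear sets can be taught recursively, and at what cost?* We show that, among the linear sets with at most $k$ periods, the only obstruction is to lie in a hyperplane while having a period to spare. The cost of teaching any other set is determined up to an additive term depending only on $k$ (Theorem 15). For full-dimensional sets, $2^{O(k^2\log k)}$ examples suffice (Theorem 12), and $k^2/4$ may be needed. We also characterise teachability when the constant is $0$ and the number of periods is unrestricted (Theorem 17).

The main difficulty is already visible for $\langle(1,0),(1,1)\rangle$. Every finite sample for this set remains consistent when one adds $k-2$ sufficiently long periods of the form $(0,p)$. All the resulting sets must therefore be removed by some fixed stage, however large their periods are. We achieve this by proving that certain ascending chains of $k$-generated monoids have length bounded in terms of $k$ alone (Theorem 11). The closest algebraic result known to us is due to Branco, Gomes and Silva [2, Theorem 2.7]. It implies that ascending chains of $k$-generated submonoids of $\mathbb N_0^m$ terminate, but such chains can be arbitrarily long.

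In dimension one, Theorem 12 implies that the recursive teaching dimension for $k$ periods is finite, which was left open in [5, 6] for $k\ge4$. For the cofinite sets it gives much more, since the number of stages is bounded as well (Corollary 13). By contrast, their classical teaching dimension is infinite for $k\ge5$ [6, Theorem 14].

## 2 Preliminaries

$\mathbb N_0$ and $\mathbb N$ denote the nonnegative and the positive integers, and $k,m\in\mathbb N$ throughout. Unit vectors are written $e_i$, and $\le$ between vectors is meant coordinatewise.

### 2.1 Linear Sets

A *monoid* is a subset $S$ of $\mathbb N_0^m$ that contains $0$ and is closed under addition. The monoid generated by $P$ is $\langle P\rangle$, and the group generated by $S$ is $\mathbb ZS$. We say that $s$ *divides* $t$ in $S$, written $s\mid_S t$, if $s\in S$ and $t-s\in S$. An *atom* of $S$ is a nonzero element that is not a sum of two nonzero elements. The atoms form the unique minimal generating set of $S$. A *$k$-monoid* is a monoid with at most $k$ atoms.

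A *linear set* is a set $L=c+S$ with $c\in\mathbb N_0^m$ and $S$ a finitely generated monoid. Both are determined by $L$, since the *constant* $c$ is its least element. The atoms of $S$ are the *periods* of $L$. We consider the following families.

(I) $\mathrm{LIN}^m_k$ consists of all linear subsets of $\mathbb N_0^m$ with at most $k$ periods.

(II) $\mathrm{LINSET}^m_k$ consists of the members of $\mathrm{LIN}^m_k$ with constant $0$, except $\{0\}$.

(III) $\mathrm{LINSET}^m:=\bigcup_k\mathrm{LINSET}^m_k$.

(IV) $\text{CF–LINSET}_k$ consists of the cofinite members of $\mathrm{LINSET}^1_k$.

The symbol $\mathcal K$ stands for either $\mathrm{LIN}^m_k$ or $\mathrm{LINSET}^m_k$. All statements about $\mathcal K$ hold for both choices.

**Definition 1.** A set $c+S\in\mathcal K$ is *full-dimensional* if $S$ spans $\mathbb R^m$. It is *degenerate* if it is not full-dimensional and has fewer than $k$ periods.

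### 2.2 Teaching Dimension and Recursive Teaching Dimension

A *sample* is a set of points of $\mathbb N_0^m$ labelled $+$ or $-$. A set is *consistent* with a sample if it contains all the positive examples and no negative one. A *teaching set* for $L$ w.r.t. a family $\mathcal L\ni L$ is a sample with which $L$, and no other member of $\mathcal L$, is consistent. The least size of such a sample is $\mathrm{TD}(L,\mathcal L)$ [7, 10].

**Definition 2.** (Based on [6, 12]) A *teaching subsequence* for $\mathcal L$ is a finite or infinite sequence $((\mathcal F_0,d_0),(\mathcal F_1,d_1),\dots)$ in which the *stages* $\mathcal F_i$ are disjoint nonempty subfamilies of $\mathcal L$, and $d_i=\mathrm{TD}(L,\mathcal L\setminus\bigcup_{j<i}\mathcal F_j)$ for all $L\in\mathcal F_i$. Its *order* is $\sup_i d_i$. It *covers* $\mathcal L'$ if $\mathcal L'\subseteq\bigcup_i\mathcal F_i$, and it is a *teaching sequence* if it covers $\mathcal L$. The infimum of the orders of the teaching subsequences covering $\mathcal L'$ is $\mathrm{RTD}(\mathcal L',\mathcal L)$. We call $L$ *teachable in* $\mathcal L$ if $\mathrm{RTD}(\{L\},\mathcal L)<\infty$.

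For $d\in\mathbb N_0$, put

$$\mathcal L_d^{0}=\mathcal L,\qquad \mathcal L_d^{n+1}=\{L\in\mathcal L_d^{n}:\mathrm{TD}(L,\mathcal L_d^{n})>d\},\qquad \mathcal L_d^{\infty}=\bigcap_n\mathcal L_d^{n}.$$

**Lemma 3.**

(I) *$\mathrm{RTD}(\mathcal L',\mathcal L)\le d$ iff $\mathcal L'\cap\mathcal L_d^\infty=\emptyset$.*

(II) *If $\mathcal L_d^n=\emptyset$, then $\mathcal L$ has a teaching sequence of order at most $d$ with at most $(d+1)n$ stages. Otherwise, every teaching sequence of order at most $d$ has more than $n$ stages.*

(III) *If $L\in\mathcal L_d^n$ and $d+1$ other members of $\mathcal L_d^n$ have pairwise disjoint symmetric differences with $L$, then $L\in\mathcal L_d^{n+1}$.*

(IV) *If $L\in\mathcal L$ and, for every $n$, every finite sample consistent with $L$ is consistent with a member of $\mathcal L_d^n\setminus\{L\}$, then $L\in\mathcal L_d^\infty$.*

**Proof.** By induction, the first $n$ stages of a teaching subsequence of order at most $d$ contain no member of $\mathcal L_d^n$. Conversely, the layer $\mathcal L_d^n\setminus\mathcal L_d^{n+1}$ can be removed from $\mathcal L_d^n$ in at most $d+1$ stages: for $j=d,\dots,0$, remove its members, if any, whose teaching dimension w.r.t. the current family is $j$. This proves (I) and (II). Assertion (III) holds because a teaching set must meet each symmetric difference, and (IV) follows by induction on $n$. ∎

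## 3 Degenerate Linear Sets

The negative part of the characterisation adapts the proof of [6, Proposition 21].

**Proposition 4.** *Every degenerate $L\in\mathcal K$ belongs to $\mathcal K_d^\infty$ for every $d$.*

**Proof.** Choose a unit vector $v$ outside the span of the periods of $L$. The translates $L+iv$ are pairwise disjoint, and $L_q=L+\langle qv\rangle$ belongs to $\mathcal K$ for every $q\in\mathbb N$. As $p$ ranges over the primes dividing $q$, the sets $L_{q/p}$ properly contain $L_q$, and the differences $L_{q/p}\setminus L_q$ are pairwise disjoint. By Lemma 3(III) and induction on $n$, we have $L_q\in\mathcal K_d^n$ whenever $q$ is a product of at least $n+d$ distinct primes. A finite sample consistent with $L$ is consistent with $L_q$ for all large $q$, so Lemma 3(IV) applies. ∎

## 4 Chains of Linear Sets With Constant 0

This section shows how far boundedly many negative examples can restrict the monoids containing a given $k$-monoid. We use the constants

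$$\kappa=k^2,\qquad M=28k^3,\qquad C=M^{2k+1},\qquad N=k(2C+1).$$

**Definition 5.** Let $S$ be a monoid and $G\subseteq\mathbb Z^m$. A *$G$-extension* of $S$ is a monoid $H$ with $S\subseteq H\subseteq\mathbb ZS$ and $H\cap G\subseteq S$.

Let $S$ be a $k$-monoid with atoms $a_1,\dots,a_{k'}$, and define $\pi:\mathbb R^{k'}\to\mathbb R^m$ by $\pi(z)=\sum_i z_ia_i$. A *factorisation* of $t\in S$ is a vector $z\in\mathbb N_0^{k'}$ with $\pi(z)=t$. Let $I(t)$ be the union of the supports of the factorisations of $t$, and let $W(t)$ be the real span of their differences. Put

$$\tau(t)=\tau_S(t)=|I(t)|+\dim W(t).$$

Then $1\le\tau(t)\le2k$ for $t\ne0$. If $s$ divides $t$, adding a fixed factorisation of $t-s$ to those of $s$ shows that $I(s)\subseteq I(t)$ and $W(s)\subseteq W(t)$. Hence $\tau(s)\le\tau(t)$. We call $s$ a *full* divisor of $t$ if $\tau(s)=\tau(t)$, that is, if both inclusions are equalities.

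For $w\in S\setminus\{0\}$, the *local space at $w$* is $V=\mathbb R^{I(w)}/W(w)$. It retains only the atoms and relations that are visible at $w$. Let $\Gamma$, $K$ and $\bar e_i$ be the images in $V$ of $\mathbb Z^{I(w)}$, $\mathbb R_{\ge0}^{I(w)}$ and $e_i$. Then $K$ is a closed convex cone, and we write $x\preceq x'$ if $x'-x\in K$. The map $\pi$ is well defined on $V$ and sends $K\setminus\{0\}$ to nonzero nonnegative vectors.

All factorisations of a divisor $s$ of $w$ have the same image in $V$, which we denote by $\bar s\in\Gamma\cap K$. If $s,s'\in S$ and $s+s'$ divides $w$, then $\overline{s+s'}=\bar s+\bar s'$. In particular, $s\mid_S t\mid_S w$ implies $\bar s\preceq\bar t$.

Assertion (II) below is a local, quantitative form of the classical fact that a finitely generated monoid contains all points of its group lying in a suitable translate of its cone (see [8]).

**Lemma 6.** *Let $s$ be a full divisor of $w$, and let $x\in\Gamma$.*

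(I) *$\bar s$ is an interior point of $K$, and $\bar e_i\preceq\bar s$ for all $i\in I(w)$.*

(II) *If $x\succeq\kappa\bar s$, then $x$ is the image of a vector in $\mathbb N_0^{I(w)}$. In particular, $\pi(x)\in S$.*

(III) *If $x+\kappa\bar s\preceq\bar w$ and $\pi(x)\in S$, then $\pi(x)$ divides $w$ and $x=\overline{\pi(x)}$. In particular, $x\in K$.*

**Proof.** Write $I=I(w)=I(s)$. For each $i\in I$, choose a factorisation of $s$ whose $i$th coordinate $h_i$ is largest. Then $h_i\ge1$, so $\bar e_i\preceq\bar s$. The sum $z$ of these factorisations satisfies $z\ge h=(h_i)_{i\in I}$ and has image $|I|\bar s$. Since $z$ is strictly positive, (I) follows.

*Assertion (II).* The space $W(w)=W(s)$ has a basis of at most $k$ integer vectors $v_j$ with $-h\le v_j\le h$. Since $x\succeq k|I|\bar s$, the point $x$ is the image of a real vector $\xi\ge kh$. It is also the image of an integer vector $\xi'$. Write $\xi-\xi'=\sum_j\alpha_jv_j$. Then

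$$\xi'+\sum_j\lfloor\alpha_j\rfloor v_j=\xi-\sum_j(\alpha_j-\lfloor\alpha_j\rfloor)v_j$$

is a nonnegative integer vector with image $x$.

*Assertion (III).* By (II), $\bar w-x$ is the image of some $z'\in\mathbb N_0^I$. If $z''$ is a factorisation of $\pi(x)$, then $z'+z''$ is a factorisation of $w$. Hence $\pi(x)$ divides $w$, and $z''$ has image $\bar w-(\bar w-x)=x$. ∎

Now fix $y\in S\setminus\{0\}$. Call $r\in S$ a *$G$-absorber* (for $y$) if $b+r\in S$ whenever $H$ is a $G$-extension of $S$ and $b\mid_H y$. This property is preserved when $G$ is enlarged or an element of $S$ is added to $r$.

An $\emptyset$-absorber exists. Indeed, only finitely many $b\in\mathbb ZS$ satisfy $0\le b\le y$. Each has some $r_b\in S$ with $b+r_b\in S$, and the sum of the $r_b$ will do. If $r$ is a $G$-absorber and $H,b$ are as above, then $y-b$ also divides $y$ in $H$. Since $y+2r=(b+r)+(y-b+r)$, it follows that

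$$\text{both } b+r \text{ and } r \text{ divide } y+2r \text{ in } S.\tag{1}$$

The next two lemmas give two ways of replacing an absorber, each at the cost of boundedly many points of $G$.

**Lemma 7.** *Let $r$ be a $G$-absorber and $n\in\mathbb N$. After adding at most $(2n+1)^k$ points to $G$, there is a $G$-absorber $r'$ with $nr'\mid_S k(y+2r)$.*

**Proof.** Let $h_i$ be the largest integer with $h_ia_i\mid_S y+2r$. Put $\rho_i=\lfloor h_i/n\rfloor$ and $r'=\sum_i\rho_ia_i$. Each $n\rho_ia_i$ divides $y+2r$, so $nr'$ divides $k(y+2r)$. Add to $G$ all points $\sum_ic_i(\rho_i+1)a_i$ with integers $|c_i|\le n$.

Let $H$ be a $G$-extension and $b\mid_Hy$. By (1), $b=\sum_i\beta_ia_i$ with integers $|\beta_i|\le h_i<n(\rho_i+1)$. Choose $\delta_i\in\{0,\dots,\rho_i\}$ so that $\beta_i+\delta_i$ is a multiple of $\rho_i+1$. Then $b+\sum_i\delta_ia_i\in H\cap G\subseteq S$, and so $b+r'\in S$. ∎

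**Lemma 8.** *Let $r$ be a $G$-absorber such that $t=y+2r$ divides $w$, and let $s$ be a full divisor of $w$. In the local space at $w$, put $v=\bar t+(\kappa+1)\bar s$, and suppose that $2kv+\kappa\bar s\preceq\bar w$. After adding at most $2^k$ points to $G$, the element $(2\kappa+1)s$ is a $G$-absorber.*

**Proof.** For $i\in I(w)$, let $\lambda_i$ be the largest real number with $\lambda_i\bar e_i\preceq v$. By Lemma 6(I), $\lambda_i\ge1$. Hence for each $J\subseteq I(w)$,

$$g_J:=\sum_{i\in J}\lceil\lambda_i\rceil\bar e_i\preceq2kv.$$

Add the points $\pi(g_J-\bar s)$ to $G$.

Let $H$ be a $G$-extension and $b\mid_Hy$. By (1), $\beta=\overline{b+r}-\bar r\in\Gamma$ is defined, and it satisfies $\pi(\beta)=b$ and $\beta\preceq\bar t$. Put $\gamma=\beta+(\kappa+1)\bar s\preceq v$. It suffices to show that $\gamma\in K$, for then Lemma 6(II), applied to $\gamma+\kappa\bar s$, gives $b+(2\kappa+1)s\in S$.

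Suppose that $\gamma\notin K$. The segment from $\gamma$ to $v$ contains a boundary point $p$ of $K$, and $\gamma\preceq p\preceq v$. Write $p=\sum_{i\in J}p_i\bar e_i$ with all $p_i>0$. Then $p_i\le\lambda_i$, so $\gamma\preceq p\preceq g_J$.

Take a nonzero linear functional that is nonnegative on $K$ and vanishes at $p$. It vanishes at each $\bar e_i$ with $i\in J$, hence at $g_J$, and it is positive at the interior point $\bar s$. Therefore $x=g_J-\bar s\notin K$. Since $x+\kappa\bar s\preceq\bar w$, Lemma 6(III) gives $\pi(x)\notin S$. On the other hand,

$$x-\beta=(g_J-\gamma)+\kappa\bar s\succeq\kappa\bar s,$$

so Lemma 6(II) gives $\pi(x)\in b+S\subseteq H$. As $\pi(x)\in G$, this contradicts $H\cap G\subseteq S$. ∎

Alternating these two operations at most $2k$ times produces an absorber that is a bounded multiple of $y$.

**Lemma 9.** *There is a set $G$ with $|G|\le4k(2C+1)^k$ such that $Cy$ is a $G$-absorber for $y$.*

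**Proof.** Suppose not. For $j=2k,2k-1,\dots,0$, we construct a set $G_j$ with $|G_j|\le2(2k-j)(2C+1)^k$ and a $G_j$-absorber $r_j$ such that

$$\tau\big(M^{j+1}(y+2r_j)\big)\le j.\tag{2}$$

For $j=0$ this is a contradiction. For $j=2k$, take $G_{2k}=\emptyset$ and any $\emptyset$-absorber.

Given $G_j$ and $r_j$ with $j\ge1$, put $t=y+2r_j$, $u=M^jt$ and $w=Mu$. If $\tau(u)<\tau(w)$, take $G_{j-1}=G_j$ and $r_{j-1}=r_j$.

Otherwise $u$ is a full divisor of $w$. Working in the local space at $w$, let $\varepsilon\ge0$ be the least real number for which some full divisor $s$ of $w$ satisfies

$$\bar s\preceq q:=2M^j\bar y+\varepsilon\bar u,$$

and fix such an $s$. The minimum exists and is at most $1$, because $w$ has finitely many divisors, $K$ is closed and $u$ is full. Thus $\bar s\preceq q\preceq3\bar u$.

The hypothesis of Lemma 8 holds, since $\bar t\preceq\bar u$ and $2k(3\kappa+4)+3\kappa\le M$. Hence $r'=(2\kappa+1)s$ becomes an absorber after at most $2^k$ points are added to $G_j$.

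Suppose that $\varepsilon=0$. As $C\ge M^{j+1}\ge2(3\kappa+1)M^j$, we then have $C\bar y-(2\kappa+1)\bar s\succeq\kappa\bar s$. By Lemma 6(II), $Cy-r'\in S$. So $Cy$ is an absorber, contrary to our assumption. Therefore $\varepsilon>0$.

Apply Lemma 7 to $r'$ with $n=M^{j+1}\le C$. This yields a set $G_{j-1}$ of the permitted size and a $G_{j-1}$-absorber $r_{j-1}$ with $M^{j+1}r_{j-1}\mid_S k(y+2r')$. Now $k(y+2r')=\pi(x)$, where

$$x=k\bar y+k(4\kappa+2)\bar s\preceq7k^3q=\tfrac M4q.$$

Since $x+\kappa\bar s\preceq24k^3\bar u\preceq\bar w$, Lemma 6(III) shows that $k(y+2r')$ divides $w$ and has image $x$. Hence $r_{j-1}$ divides $w$ and $M^{j+1}\bar r_{j-1}\preceq\frac M4q$. Consequently

$$x':=M^j(\bar y+2\bar r_{j-1})\preceq M^j\bar y+\tfrac12q=2M^j\bar y+\tfrac\varepsilon2\bar u.$$

As $x'+\kappa\bar s\preceq(3+3\kappa)\bar u\preceq\bar w$, Lemma 6(III) shows that $M^j(y+2r_{j-1})$ divides $w$ and has image $x'$. By the minimality of $\varepsilon$, this divisor is not full. Its $\tau$-value is therefore at most $\tau(w)-1\le j-1$, which is (2) for $j-1$. ∎

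An atom of $S$ may still split in a $G$-extension. However, $G$ can be chosen so that splitting off many copies of one element forces a drop in $\tau$.

**Lemma 10.** *Every $k$-monoid $S$ has a set $G(S)$ of at most $g(k):=6k^2(4N+1)^k$ points with the following property. If a $k$-monoid $H$ is a $G(S)$-extension of $S$ and $a$ is an atom of $S$, then*

(I) *no other atom of $S$ divides $a$ in $H$;*

(II) *if $b\in H\setminus\{0\}$ and $Nb\mid_Ha$, then $\tau_H(b)<\tau_H(Na)$.*

**Proof.** For each atom $a$, apply Lemma 9 with $y=a$, and then Lemma 7 with $r=Ca$ and $n=2N$. This gives an absorber $r_a$ for $a$ with $2Nr_a\mid_SNa$. Let $G(S)$ consist of all points used, together with all differences of two atoms. The size bound is immediate. Assertion (I) holds because the difference of two distinct atoms lies in $G(S)\setminus S$.

If (II) fails, then $b$ is a full divisor of $Na$ in $H$. In the local space *of $H$* at $Na$, we have $N\bar b\preceq\bar a$ and $2\bar r_a\preceq\bar a$. Thus

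$$\bar a-\bar b-\bar r_a\succeq(N/2-1)\bar b\succeq\kappa\bar b.$$

By Lemma 6(II), $a-(b+r_a)$ is a nonzero element of $H$. Since $r_a$ is an absorber for $a$, the vector $b+r_a$ is a nonzero element of $S$. It is therefore divisible in $S$ by an atom $a'$ of $S$. Then $a-a'\in H\setminus\{0\}$, contradicting (I). ∎

Fix such a set $G(S)$ for every $k$-monoid $S$. A chain $S_0\subsetneq S_1\subsetneq\cdots$ of $k$-monoids is *guarded* if $S_j$ is a $G(S_i)$-extension of $S_i$ whenever $i<j$.

**Theorem 11.** *Let $\theta=\lceil\log_2(kN^2)\rceil$. Every guarded chain of $k$-monoids has at most $\ell(k):=k!\,(2k\theta+1)^k$ members.*

**Proof.** The sunflower lemma of Erdős and Rado [3] states that, among more than $k!(p-1)^k$ distinct sets of size at most $k$, there are $p$ whose pairwise intersections all equal the same set $A$. Suppose that a guarded chain has more than $\ell(k)$ members, and apply the lemma to their sets of atoms with $p=2k\theta+2$. At most one of the resulting sets equals $A$. We thus obtain a guarded chain

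$$R_0\subsetneq R_1\subsetneq\dots\subsetneq R_{2k\theta}=:H$$

in which any two members share exactly the atoms in $A$, and each member has an atom outside $A$. Call the atoms outside $A$ *private*.

A private atom of $R_i$, where $i<2k\theta$, is not an atom of $R_{i+1}$. It is therefore a sum of at least two atoms of $R_{i+1}$, and by Lemma 10(I) all of these are private. Iterating, a private atom of $R_i$, where $i+\theta\le2k\theta$, is a sum of at least $2^\theta\ge kN^2$ private atoms of $R_{i+\theta}$. One of them occurs at least $N^2$ times.

Hence there are private atoms $b_i$ of $R_{i\theta}$, for $0\le i\le2k$, such that $N^2b_{i+1}\mid_Hb_i$ for $i<2k$. Lemma 10(II), with $S=R_{i\theta}$, $a=b_i$ and $b=Nb_{i+1}$, gives

$$2k\ge\tau_H(Nb_0)>\tau_H(Nb_1)>\dots>\tau_H(Nb_{2k})\ge1,$$

which is impossible. ∎

## 5 Full-Dimensional Linear Sets

Put $D(k)=k+1+g(k)\ell(k)$. Then $\ell(k)=2^{O(k\log k)}$ and $D(k)=2^{O(k^2\log k)}$. Define the *weight* of a full-dimensional linear set $L=c+S$ by

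$$\omega(L)=\|c\|_1+\Omega([\mathbb Z^m:\mathbb ZS]),$$

where $\Omega$ counts prime factors with multiplicity.

**Theorem 12.** *Let $\mathcal L\subseteq\mathrm{LIN}^m_k$ and $d\ge D(k)$. If $L\in\mathcal L_d^n$ is full-dimensional, then $n<\ell(k)(\omega(L)+1)$. In particular, one teaching subsequence for $\mathcal L$ of order at most $D(k)$ covers all full-dimensional members of $\mathcal L$.*

**Proof.** Starting from $L_0=L$, we construct full-dimensional sets $L_i=c_i+S_i\in\mathcal L_d^{n-i}$, for $0\le i\le n$, with two properties:

(a) the weights $\omega(L_i)$ are non-increasing;

(b) the sets of any one weight have the same constant, and their monoids form a guarded chain.

Theorem 11 then gives $n+1\le\ell(k)(\omega(L)+1)$, and the last claim follows from Lemma 3(I).

Suppose that $L_0,\dots,L_i$ have been constructed, with $i<n$. Form a sample $T$ as follows. Its positive examples are $c_i$ and the points $c_i+a$, for the atoms $a$ of $S_i$. Its negative examples are the points $c_i+x$ with $x\in(G(S_j)\cap\mathbb N_0^m)\setminus S_j$, for all $j\le i$ such that $\omega(L_j)=\omega(L_i)$.

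By (b), $L_i$ is consistent with $T$, and by Theorem 11, $|T|\le D(k)$. Since $\mathrm{TD}(L_i,\mathcal L_d^{n-i-1})>d$, some other member $L_{i+1}=c_{i+1}+S_{i+1}$ of $\mathcal L_d^{n-i-1}$ is consistent with $T$.

The positive examples force $c_{i+1}\le c_i$ and $\mathbb ZS_i\subseteq\mathbb ZS_{i+1}$. So $L_{i+1}$ is full-dimensional and $\omega(L_{i+1})\le\omega(L_i)$. If the weights are equal, then $c_{i+1}=c_i$ and $\mathbb ZS_{i+1}=\mathbb ZS_i$. In that case the positive examples give $S_i\subsetneq S_{i+1}$, and the negative examples show that $S_{i+1}$ is a $G(S_j)$-extension of $S_j$ for each earlier $L_j$ of this weight. Thus (a) and (b) are preserved. ∎

Every member of $\text{CF–LINSET}_k$ has weight $0$, so Lemma 3(II) gives the following.

**Corollary 13.** *$\text{CF–LINSET}_k$ has a teaching sequence of order at most $D(k)$ with at most $(D(k)+1)\ell(k)$ stages.*

If the members of a stage may have teaching sets of different sizes, as in [5], then $\ell(k)$ stages suffice.

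The next proposition shows that a bound on the order that is valid in all dimensions must be at least $k^2/4$ (take $m=\lfloor k/2\rfloor$), and that the number of stages must grow with $k$. The example in (II) is in the spirit of Backelin's four-generated numerical semigroups of unbounded type (see [4]).

**Proposition 14.**

(I) *If $k>m$, then $\mathrm{RTD}(\{U\},\mathcal K)\ge(m+1)(k-m)$ for some full-dimensional $U\in\mathcal K$.*

(II) *If $k\ge4$, then every teaching sequence of finite order for $\text{CF–LINSET}_k$ has at least $k-3$ stages.*

**Proof.** *Assertion (I).* Put $p=k-m$ and $d=(m+1)p-1$. Let $U$ be generated by $u_1=(p+1)e_1$ and $u_j=e_j$ for $2\le j\le m$. Consider tuples $x=(x_1,\dots,x_p)$ of vectors in $\mathbb N^m$ such that the first coordinate of $x_i$ is congruent to $i$ modulo $p+1$. Let $\sigma(x)$ be twice the least coordinate occurring in $x$, minus the greatest. If $\sigma(x)>0$, then $U_x=U\cup\bigcup_i(x_i+U)$ is closed under addition, so $U_x\in\mathcal K$.

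There are $d+1$ ways to replace one $x_i$ by one of $x_i-u_1,\dots,x_i-u_m,x_i+u_1$. Each lowers $\sigma$ by at most $2k$, and they change $U_x$ on pairwise disjoint nonempty sets. By Lemma 3(III) and induction, $\sigma(x)>2kn$ implies $U_x\in\mathcal K_d^n$. A finite sample consistent with $U$ is consistent with $U_x$ once $\sigma(x)$ is large. Hence $U\in\mathcal K_d^\infty$ by Lemma 3(IV).

*Assertion (II).* Write $\mathcal L=\text{CF–LINSET}_k$. Given $d$, put $n=d+k+2$ and

$$B=\langle n^2,\ n^2+1,\ n^2+n,\ n^2+n+1\rangle.$$

The sums of $j$ generators are the numbers $jn^2+x+ny$ with $0\le x,y\le j$. They lie in the integer interval $E_j=[jn^2,j(n^2+n+1)]$, and they fill it if $j\ge n-1$.

For $0\le y\le n-3$, let $f_y=(n-2)n^2+ny+n-1\in E_{n-2}$. This number is not in $B$, since it is less than $(n-1)n^2$ and congruent to $n-1$ modulo $n$. Its sum with any $f_{y'}$, or with any nonzero element of $B$, lies in some $E_j$ with $j\ge n-1$, and hence in $B$.

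Thus $B\cup F\in\mathcal L$ for every set $F$ of at most $k-4$ of these $d+k$ numbers. By Lemma 3(III) and induction on $i$, we have $B\cup F\in\mathcal L_d^i$ whenever $|F|\le k-4-i$. So $B\in\mathcal L_d^{k-4}$, and Lemma 3(II) applies. ∎

## 6 Arbitrary Linear Sets

Let $\mathcal D$ be the family of degenerate members of $\mathcal K$. For $L\in\mathcal K\setminus\mathcal D$, put $\mathrm{sep}(L)=\mathrm{TD}(L,\mathcal D\cup\{L\})$. This is the number of examples needed to distinguish $L$ from all degenerate sets, and its definition involves no recursion.

**Theorem 15.** *A set $L\in\mathcal K$ is teachable in $\mathcal K$ iff it is full-dimensional or has exactly $k$ periods. In that case,*

$$\mathrm{sep}(L)\le\mathrm{RTD}(\{L\},\mathcal K)\le\max\{\mathrm{sep}(L)+k+2,\ D(k)\}.$$

**Proof.** Degenerate sets are unteachable by Proposition 4. Let $L=c+S$ be non-degenerate, with periods $a_i$.

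We first show that $\mathrm{sep}(L)$ is finite. If $L$ is full-dimensional, the positive examples $c$ and $c+a_i$ exclude every degenerate set. If $L$ has $k$ periods, label all points $x\le c+\sum_ia_i$ according to $L$. A linear set consistent with this sample has constant $c$ and has every $a_i$ as a period, so it is not degenerate.

The lower bound follows from Lemma 3(I), since $\mathcal D\subseteq\mathcal K_d^n$ for all $d$ and $n$.

For the upper bound, let $d$ be the stated maximum. Choose a sample $T$ of size at most $\mathrm{sep}(L)+1$ that is consistent with $L$, is consistent with no degenerate set, and contains a nonzero positive example. For $L'\in\mathcal K$ consistent with $T$, obtain $L''$ from $L'$ by keeping the constant and those periods that are coordinatewise at most some positive example. Then $L''\in\mathcal K$ is consistent with $T$, and there are only finitely many possibilities for $L''$.

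Since $L''$ is not degenerate, either it has $k$ periods and $L'=L''$, or both sets are full-dimensional and $\omega(L')\le\omega(L'')$. By Theorem 12, for all large $n$ only finitely many members of $\mathcal K_d^n$ are consistent with $T$.

If there are any, choose one, say $c'+S'$, with $\|c'\|_1$ least and with $S'$ inclusion-maximal for this constant. Adding to $T$ the positive examples $c'$ and $c'+a$, for the atoms $a$ of $S'$, gives a teaching set for $c'+S'$ w.r.t. $\mathcal K_d^n$ of size at most $d$. The number of consistent members therefore decreases strictly with $n$ until it is zero. In particular, $L\notin\mathcal K_d^\infty$. ∎

The term $\mathrm{sep}(L)$ cannot be replaced by a function of $k$ and $m$.

**Proposition 16.** *For $k=m=4$ and every $n\in\mathbb N$, some teachable $L_n\in\mathcal K$ satisfies $\mathrm{RTD}(\{L_n\},\mathcal K)>n$.*

**Proof.** Let $L_n$ be generated by the four vectors $(j,3-j,1,3n)$ with $0\le j\le3$. All four are atoms, so $L_n$ is teachable. For $0\le t\le n$, the degenerate set

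$$H_t=\langle(1,0,0,t),\ (0,1,0,t),\ (0,0,1,3n-3t)\rangle$$

consists of the points $(\alpha,\beta,\gamma,3n\gamma+t(\alpha+\beta-3\gamma))$ with $\alpha,\beta,\gamma\in\mathbb N_0$. Those with $\alpha+\beta=3\gamma$ are exactly the points of $L_n$, and every other point determines $t$. So $L_n$ has $n+1$ degenerate supersets whose differences with $L_n$ are pairwise disjoint. Hence $\mathrm{sep}(L_n)>n$. ∎

Finally, we remove the bound on the number of periods. For $m=1$, the condition below always holds, in agreement with [6, Theorem 13].

**Theorem 17.** *A set $L\in\mathrm{LINSET}^m$ is teachable in $\mathrm{LINSET}^m$ iff the sets $X_n=\{x\in\mathbb N_0^m\setminus L:\|x\|_1=n\}$ have bounded size.*

**Proof.** Write $\mathcal L=\mathrm{LINSET}^m$. Suppose that the sizes are unbounded. Given $d$ and a finite sample consistent with $L$, choose $n$ greater than the norm of every example and such that $|X_n|>d$. For each $F\subseteq X_n$, the set $L\cup F\cup\{x\in\mathbb N_0^m:\|x\|_1>n\}$ is a finitely generated monoid consistent with the sample. By Lemma 3(III) and induction, all these sets lie in $\mathcal L_d^\infty$. By Lemma 3(IV), so does $L$.

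Conversely, suppose that $|X_n|\le b$ for all $n$, where $b\in\mathbb N$. Then $L$ contains a nonzero point on each axis. This is clear for $m=1$. For $m\ge2$, the closed cone generated by $L$ would otherwise miss a conical neighbourhood of that axis, and $|X_n|$ would be unbounded. Choose $q\in\mathbb N$ with $qe_j\in L$ for all $j$.

No $x\in\mathbb N_0^m\setminus L$ has two coordinates $x_j,x_{j'}\ge bq$, for otherwise the $b+1$ points $x-iqe_j-(b-i)qe_{j'}$, with $0\le i\le b$, would lie in the same $X_n$. So $\mathbb N_0^m\setminus L$ is covered by finitely many progressions $x+\langle qe_j\rangle$.

Let $H\supseteq L$ be a monoid. Each of these progressions contains at most one atom of $H$, and every atom of $H$ lying in $L$ is an atom of $L$. Thus the family $\mathcal H$ of all monoids containing $L$ lies in $\mathrm{LINSET}^m_k$ for some $k$. The atoms of a member of $\mathcal H$, used as positive examples, exclude all of $\mathcal L\setminus\mathcal H$. By induction, $\mathcal H\cap\mathcal L_{D(k)+k}^n\subseteq\mathcal H_{D(k)}^n$ for all $n$. Since $L$ is full-dimensional, Theorem 12 shows that it is teachable. ∎

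## 7 Conclusion

We have determined which linear sets with at most $k$ periods can be taught recursively, in every dimension, and have found the cost of teaching each of them up to an additive term depending only on $k$. Table 1 collects the three cases.

| Set $L\in\mathcal K$ | $\mathrm{RTD}(\{L\},\mathcal K)$ | Reference |
|---|---|---|
| Full-dimensional | At most $D(k)$; can be at least $(m+1)(k-m)$ | Thm 12, Prop 14 |
| In a hyperplane, exactly $k$ periods | Finite; unbounded for $k=m=4$ | Thm 15, Prop 16 |
| In a hyperplane, fewer than $k$ periods | $\infty$ | Prop 4 |

**Table 1.** Teachability of linear sets with at most $k$ periods.

Two quantitative questions remain open. The best bound for full-dimensional sets that is valid in all dimensions lies between $k^2/4$ and $2^{O(k^2\log k)}$, and we do not know whether it is polynomial. Nor do we know whether $\text{CF–LINSET}_k$ has a teaching sequence of finite order with $O(k)$ stages.
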